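# Understanding Degenerate Stationary Points of Deep CNNs: Landscape Convergence in Relative Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing theory pairs the stationary points of the empirical and population risks only under a non-degeneracy assumption, which deep networks violate. This work removes that assumption. Consider any network with an analytic loss, such as a deep sigmoid convolutional neural network (CNN), trained on $n$ samples. For almost every data distribution, we construct a change of coordinates within $\mathcal O(n^{-1/2})$ of the identity under which the two landscapes agree up to a *factor* $1+\mathcal O(n^{-1/2})$. The agreement holds on the whole parameter domain, for the risk measured from each stationary level, for each gradient coordinate and for each Hessian eigenvalue. Hence all stationary points correspond one-to-one, including those in singular continua, and local minima correspond to local minima. Moreover, gradient descent on the sample is, for all time, gradient descent on the population risk with a small relative error. For exceptional distributions the correspondence can fail. For *every* distribution, we prove that it holds, up to logarithms in the rate, once a Gaussian field is added to the population risk. The architecture is fixed throughout, and the constants are not explicit.

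## 1. Introduction

A network is trained on its empirical risk and judged by its population risk. To explain why training works, one wants to know what the points found by an optimizer mean for the population. Zhou & Feng (2018) studied this question for the deep CNN

$$Z_{(i)}=\mathrm{pool}\big(\sigma(Z_{(i-1)}\circledast W_{(i)})\big)\quad(1\le i\le l),\qquad v=\mathrm{softmax}\big(W_{(l+1)}\mathrm{vec}\,Z_{(l)}\big),\tag{1}$$

with input $Z_{(0)}=D$, sigmoid activation $\sigma$, average pooling and loss $f(w,z)=\frac12|v-y|^2$. Here $w\in\mathbb R^d$ collects the weights and $z=(D,y)$. For independent samples $z_1,\dots,z_n$ from a distribution $P$, the two risks are

$$Q_n(w)=\frac1n\sum_{i=1}^n f(w,z_i),\qquad Q(w)=\mathbb E_{z\sim P}f(w,z).$$

Zhou and Feng proved uniform convergence of the risk, its gradient and its Hessian. They deduced that each non-degenerate stationary point of $Q$ has a unique empirical partner, and argued that no such pairing should be expected for degenerate points.

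Degenerate points, however, cannot be set aside. In (1), adding the same vector to every row of $W_{(l+1)}$ leaves the output unchanged, so *every* stationary point is degenerate. That symmetry can be factored out. But duplicated and inactive units also create continua of stationary points (Fukumizu & Amari, 2000; Zhang et al., 2021), and such points persist when the target is chosen at random (Benning & Dereich, 2025). Additive error bounds cannot pair them, since an arbitrarily small additive error can destroy a valley of minima or break it into pieces.

We show that, for a generic distribution, sampling error does neither. After a small change of coordinates it is multiplicative, so it preserves every zero and every sign. We obtain three results.

First, for almost every distribution, the empirical landscape converges to the population landscape in relative error at rate $n^{-1/2}$ (Theorem 1). We assume no identifiability, realizability or Hessian condition, and we allow norm and rank constraints.

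Secondly, all stationary points correspond one-to-one and keep their geometric type. Each empirical stationary point has population risk within $\mathcal O(1/n)$ of its partner's. Gradient descent on the sample becomes inexact gradient descent on the population, with no accumulation of the relative error over time (Corollaries 1–3).

Finally, we treat all distributions. A small instance of (1) shows that genericity is necessary. Without it, the empirical landscape still agrees in relative error with $Q+G/\sqrt n$ for a Gaussian field $G$, and it is stable under replacement of $o(\sqrt n)$ samples (Theorem 2).

## 2. Related Works

Mei et al. (2018) proved the correspondence of stationary points for strongly Morse population risks, and Zhou & Feng (2018) carried their approach to CNNs. Li et al. (2019) allow zero Hessian eigenvalues at strict saddles. They still require non-degenerate minima, possibly on a quotient manifold, and they do not pair the saddles. Benning & Dereich (2025) prove that almost every shallow landscape is Morse away from the redundant parameters. Our results include those parameters and hold at any depth.

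Foster et al. (2018) and Long & Sedghi (2020) give explicit additive bounds for gradients and for CNN risks, respectively. Montanari & Saeed (2026) study empirical minima when the dimension grows with $n$, a regime we do not address. For nonsmooth losses, a benign population landscape need not transfer to the sample (Wang et al., 2026).

Singular learning theory (Watanabe, 2009) describes the empirical risk near degenerate *global minimizers*. It uses a variance condition that can fail in misspecified models (Watanabe, 2010). Dividing the loss by finitely many generators of an ideal is an idea from that theory, and Lemma 5 is a version of it for modules.

Our geometric tools are the Lipschitz stratifications of Mostowski (1985) and Parusiński (1994), in the uniform form of Halupczok & Yin (2018), and the quantitative Sard argument of Yomdin & Comte (2004). Equality of functions up to a bounded factor and a bi-Lipschitz map is known as bi-Lipschitz contact equivalence. Polynomial germs of bounded degree fall into finitely many such classes (Birbrair et al., 2007; Ruas & Valette, 2011). Sampling errors range over an infinite-dimensional space, and we need to control values and derivatives simultaneously, with a rate. Lemma 7 supplies this stability theorem.

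## 3. Generalization Performance in Relative Error

We make two assumptions, which remain in force throughout.

**Assumption 1.** *The feasible set $\Omega$ is a nonempty compact semialgebraic subset of a cube $K=[-R,R]^d$.*

**Assumption 2.** *The data lie in a compact subset $\mathcal Z$ of a Euclidean space, and $f$ is real analytic near $K\times\mathcal Z$.*

Assumption 1 covers the norm and rank constraints of Zhou & Feng (2018). Assumption 2 covers (1) with bounded inputs. It also covers tanh and GELU units, residual connections, softmax attention, cross entropy and weight decay. It excludes ReLU and max pooling.

### 3.1. Uniform Convergence of the Landscape

**Definition 1.** (Stationary points) *A point $p\in\Omega$ is stationary for $F$ if $\langle\nabla F(p),u\rangle\ge0$ for every limit $u$ of vectors $(p_j-p)/t_j$ with $p_j\in\Omega$ and $t_j\downarrow0$. The set of these points is $\mathrm{Stat}(F)$.*

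In the interior of $\Omega$ this means $\nabla F(p)=0$. Every local minimum on $\Omega$ is stationary.

Write $a\sim_\delta b$ if $a=cb$ for some $c\in[e^{-\delta},e^\delta]$. In particular, $a$ and $b$ then have the same sign and vanish together. Let $\lambda_i$ denote the $i$-th largest eigenvalue.

**Definition 2.** (Matching) *A bijection $h:K\to K$ is a $\delta$-matching from $F$ to $F'$ if, for all $w\in K$, $p\in\mathrm{Stat}(F)$ and $i\le d$:*

1. *$h-\mathrm{id}$ is bounded by $\delta$ and is $\delta$-Lipschitz;*
2. *$h(\Omega)=\Omega$ and $h(\mathrm{Stat}(F))=\mathrm{Stat}(F')$;*
3. *$F'(h(w))-F'(h(p))\sim_\delta F(w)-F(p)$;*
4. *$(\partial_iF')(h(w))\sim_\delta\partial_iF(w)$;*
5. *$\lambda_i\big((\nabla^2F')(h(w))\big)\sim_\delta\lambda_i\big(\nabla^2F(w)\big)$.*

For $\delta<1$, a matching is a bi-Lipschitz homeomorphism. The next definition gives the meaning of "almost every distribution".

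**Definition 3.** (Random reweighting) *Let $P_0$ have support $\mathcal Z$. Let $\psi_1,\psi_2,\dots$ be a finite or infinite sequence with dense span in the mean-zero subspace of $L^2(P_0)$, and with $\sum_i\|\psi_i\|_\infty<1$. Let $\alpha_i$ be independent random variables with densities on $[-1,1]$. Then $(1+\sum_i\alpha_i\psi_i)P_0$ is a random reweighting of $P_0$.*

The base distribution $P_0$ is arbitrary, since $\mathcal Z$ may be taken to be its support. The reweighting may be arbitrarily small. If the label is a function of the image, it changes only how often each image occurs.

**Theorem 1.** *There is a set $\mathcal R$ of distributions on $\mathcal Z$ with the following properties.*

*(a) $\mathcal R$ is open and dense in total variation, and every random reweighting belongs to $\mathcal R$ almost surely.*

*(b) For each $P\in\mathcal R$ there is a constant $C$ such that, whenever $\varepsilon\in(0,1)$ and*
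$$\delta:=C\sqrt{\frac{\log(2/\varepsilon)}{n}}\le\frac14,$$
*there is a $\delta$-matching from $Q$ to $Q_n$ with probability at least $1-\varepsilon$.*

The proof is in Sec. D.1. It yields the following guarantee for every stationary point, however it was computed (Sec. D.2).

**Corollary 1.** *Let $P\in\mathcal R$. Then $Q$ has a finite number $m$ of stationary values, and stationary points with equal risk have equal loss at every $z\in\mathcal Z$. Suppose also that $0\le f\le1$, as in (1) with one-hot labels. There is a constant $C$ such that, for $n\ge C\log(4/\varepsilon)$ and with probability at least $1-\varepsilon$, every $\widetilde w\in\mathrm{Stat}(Q_n)$ and its partner $p=h^{-1}(\widetilde w)$ satisfy*
$$|Q(\widetilde w)-Q(p)|\le\frac{C\log(4/\varepsilon)}n,\qquad |Q(\widetilde w)-Q_n(\widetilde w)|\le\sqrt{\frac{\log(4m/\varepsilon)}{2n}}+\frac{C\log(4/\varepsilon)}n.$$
*If only global minimizers of $Q_n$ are considered, $m$ may be replaced by $1$.*

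### 3.2. Discussions

For global minimizers, the architecture thus enters the generalization error only at order $1/n$. The rate in Theorem 1 is optimal, as $f(w,z)=(w-z)^2$ already shows.

The constant $C$ depends on the network and on $P$, as does the Hessian gap in the non-degenerate theory. Proposition 1 shows that the dependence on $P$ is unavoidable. We do not estimate $C$, and we make no claim about samples that are small relative to the network.

## 4. Optimization Guarantees without Non-Degeneracy

### 4.1. Correspondence of All Stationary Points

The *local learning coefficient* of an interior local minimum $p$ of $F$ is the exponent with which the volume of $\{w\text{ near }p:F(w)-F(p)\le\tau\}$ scales as $\tau\to0$. It measures the flatness of a degenerate minimum. It is defined from the population risk but estimated from the empirical one (Lau et al., 2023).

**Corollary 2.** *On the event in Theorem 1(b), $h$ restricts to a bi-Lipschitz homeomorphism from $\mathrm{Stat}(Q)$ onto $\mathrm{Stat}(Q_n)$. For each $p\in\mathrm{Stat}(Q)$:*

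- *$|h(p)-p|\le\delta$;*
- *$p$ is a local minimum, global minimum or local maximum on $\Omega$ if and only if $h(p)$ is one;*
- *the two Hessians have the same numbers of positive, negative and zero eigenvalues;*
- *$h$ maps $\Omega\cap\{Q\le Q(p)\}$ onto $\Omega\cap\{Q_n\le Q_n(h(p))\}$;*
- *at interior local minima, the two local learning coefficients are equal.*

In particular, sampling creates no additional local minimum, not even near a degenerate saddle. The proof is in Sec. D.3.

### 4.2. Guarantees for Gradient Descent

**Corollary 3.** *Let $\Omega=K$ and $P\in\mathcal R$.*

*(a) On the event in Theorem 1(b), let $w_{t+1}=w_t-\eta_t\nabla Q_n(w_t)$ be any trajectory in $K$, with any positive step sizes. Then $\bar w_t=h^{-1}(w_t)$ satisfies, for all $t$,*
$$|\bar w_t-w_t|\le\delta,\qquad \bar w_{t+1}=\bar w_t-\eta_t\big(\nabla Q(\bar w_t)+e_t\big),\qquad|e_t|\le3\delta\,|\nabla Q(\bar w_t)|.$$

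*(b) Fix a step size $\eta>0$ with $\eta\max_K|\nabla^2Q|\le1$. Suppose gradient descent on $Q$ from $w_0$ stays in the interior of $K$ and converges to an interior local minimum, however degenerate. For each $\tau>0$ there is $c>0$ such that, with probability at least $1-2e^{-cn}$, gradient descent on $Q_n$ from $w_0$ stays within $\tau$ of the population iterates forever and converges to a local minimum of $Q_n$.*

By (a), any population analysis that tolerates a small relative gradient error applies to training on a fixed sample, however often the sample is reused. The proof is in Sec. D.4.

## 5. Comparison on Generic and Arbitrary Distributions

Some distributions must be excluded from Theorem 1.

**Proposition 1.** *There is an instance of (1) with three parameters and a distribution $P$ for which, with probability tending to one, no $\delta$-matching from $Q$ to $Q_n$ exists for any $\delta<1$. In this instance, the constant in Theorem 1(b) cannot be chosen uniformly over $\mathcal R$.*

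For such a distribution, the sampling noise decides the shape of the landscape. The next theorem shows that only the Gaussian limit of the noise matters. Let $G$ be the centered Gaussian field with covariance $\mathrm{Cov}_{z\sim P}\big(f(w,z),f(w',z)\big)$.

**Theorem 2.** *Let $P$ be any distribution on $\mathcal Z$ and let $\varepsilon\in(0,1)$. There are $C$ and $n_0$ such that, for $n\ge n_0$, the sample can be coupled with $G$ so that both statements below hold with probability at least $1-\varepsilon$.*

*(a) There is a $C(\log n)^{1+d/2}n^{-1/2}$-matching from $Q+G/\sqrt n$ to $Q_n$.*

*(b) Whenever $Q_n'$ is obtained by replacing $j\le\sqrt n/(4C)$ samples with arbitrary points of the support of $P$, there is a $Cj/\sqrt n$-matching from $Q_n$ to $Q_n'$.*

The pairs in (a) and (b) therefore share all the properties listed in Corollary 2. This includes overparameterized teacher–student models with bounded label noise. The proofs are in Secs. D.5 and D.6.

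## 6. Proof Roadmap

The error $Q_n-Q$ lies in the closed span $V$ of the differences of losses. This space may be infinite-dimensional. Nevertheless, the values, gradients and Hessians of its elements are combinations of those of finitely many functions $g_1,\dots,g_k$, with coefficients that vary smoothly from point to point (Lemma 5).

In a finite-dimensional family $Q+\sum_ia_ig_i$, near almost every $a$, a change of $a$ can be compensated by a Lipschitz motion of the weights. Along this motion, the quantities of interest change only by small factors (Lemma 6). We then use the same motion for coefficients that depend on the point.

Condition 3 of Definition 2 involves stationary values, which themselves move. We handle them by running the argument on tuples $(w,p_1,\dots,p_m)$, with one extra point for each stationary value (Lemma 7). Concentration then gives Theorem 1, and Gaussian approximation gives Theorem 2.

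## 7. Conclusion

For analytic networks and almost every distribution, the empirical landscape is a slightly distorted copy of the population landscape, including all its degenerate parts. For the remaining distributions, it is such a copy of a Gaussian perturbation of the population landscape. It remains open how the required sample size grows with the architecture.

---

# Supplementary File

## A. Structure of This Document

Sec. B fixes notation and states known tools. Sec. C proves three technical lemmas, and Sec. D derives the main results from them. Sec. E proves Lemma 3.

## B. Notations and Preliminary Tools

### B.1. Notations

We write $|\cdot|$ for Euclidean and operator norms. The constant $C$ may change from line to line.

Expand functions on $K$ in tensor Chebyshev polynomials, with coefficients $\widehat F_\mu$ for $\mu\in\mathbb N^d$. By compactness, the functions $f(\cdot,z)$ extend holomorphically and boundedly to a common complex neighborhood of $K$. So for some $\rho>1$ their coefficients are at most $C\rho^{-2|\mu|_1}$ in absolute value. Let $\mathcal H$ be the real Hilbert space with norm
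$$\|F\|^2=\sum_\mu\rho^{2|\mu|_1}\widehat F_\mu^2 .$$
Its elements are holomorphic on a fixed complex neighborhood of $K$. There they and their first two derivatives are bounded by $C\|F\|$. The map $z\mapsto f(\cdot,z)$ is bounded and continuous into $\mathcal H$.

"Definable" refers to the polynomially bounded o-minimal structure $\mathbb R_{\rm an}$. It contains all semialgebraic sets and the restrictions to compact cubes of functions analytic near them. We use cell decomposition, definable choice and uniform finiteness as in van den Dries & Miller (1996).

The set of pairs $(p,\nabla F(p))$ allowed by Definition 1 is semialgebraic, by the Tarski–Seidenberg theorem. Hence $\mathrm{Stat}(F)$ is definable for $F\in\mathcal H$. If a $C^1$ curve $p_s$ in $\Omega$ passes through a stationary point at an interior time, then Definition 1 applies to both $\pm\dot p_s$, and so
$$\langle\nabla F(p_s),\dot p_s\rangle=0.\tag{2}$$
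Thus $F$ is constant on each $C^1$ cell of $\mathrm{Stat}(F)$, and it has finitely many stationary values. Their number is uniformly bounded in any definable family.

### B.2. Auxiliary Lemmas

**Lemma 1.** (Yomdin & Comte, 2004, Ch. 5) *Consider a uniformly bounded definable family of sets. If they have dimension at most $k$, their $k$-dimensional Hausdorff measures are uniformly bounded. If they lie in $\mathbb R^k$ and have dimension less than $k$, their $\epsilon$-neighborhoods have volume at most $C\epsilon$ for $\epsilon\le1$.*

The next lemma is Theorem 1.3.5 of Halupczok & Yin (2018), specialized to $c=2$ in their Definition 1.3.3(1). We use the numbering of the arXiv version.

**Lemma 2.** *Let $(Y_t)$ be a definable family of closed subsets of $\mathbb R^\nu$ of equal dimension. There are a constant $C$, independent of $t$, and definable families of closed sets*
$$\emptyset=Y_t^{-1}\subseteq Y_t^0\subseteq\dots\subseteq Y_t^\nu=Y_t$$
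*with the following properties. Each $Y_t^j\setminus Y_t^{j-1}$ is empty or a $j$-dimensional $C^1$ manifold; let $\Pi_y$ be the orthogonal projection onto its tangent space at $y$.*

*For $y_0\in Y_t^j\setminus Y_t^{j-1}$, put $r_i=\mathrm{dist}(y_0,Y_t^i)$ and $j_0=j$. Let $j_1>\dots>j_m$ be the indices $i<j$ with $r_i<\infty$ and $r_{i-1}\ge8r_i$. Let $y_\ell\in Y_t^{j_\ell}$ be nearest to $y_0$, and put $M_\ell=\Pi_{y_1}\cdots\Pi_{y_\ell}$, with $M_0=I$. Then, with $1/\infty=0$,*
$$|(I-\Pi_{y_0})M_\ell|\le C|y_0-y_1|/r_{j_\ell-1}\qquad(1\le\ell\le m),\tag{3}$$
$$|(\Pi_{y_0}-\Pi_{y'})M_\ell|\le C|y_0-y'|/r_{j_\ell-1}\qquad(0\le\ell\le m)\tag{4}$$
*for all $y'\in Y_t^j$ with $|y'-y_0|\le r_{j-1}/4$.*

A vector field $v$ is *tangent on* $S\subseteq Y_t$ if $\Pi_yv(y)=v(y)$ for all $y\in S$. The following consequence is due to Mostowski and Parusiński. We prove it in Sec. E because we need its constant to be uniform.

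**Lemma 3.** *(a) Let $v$ be an $L$-Lipschitz field on $\mathbb R^\nu$ that is tangent on $Y_t^{j-1}$. There is a $CL$-Lipschitz field on $\mathbb R^\nu$ that is tangent on $Y_t$ and equals $\Pi_yv(y)$ on $Y_t^j$. Here $C$ is independent of $t$.*

*(b) If a continuous time-dependent field is uniformly Lipschitz in space and tangent on $Y_t$, its flow maps $Y_t$ onto itself.*

**Lemma 4.** *Let $X_1,\dots,X_n$ be i.i.d. centered elements of a separable Hilbert space with $\|X_i\|\le b$, and let $S_n=n^{-1/2}\sum_iX_i$.*

*(a)* (Pinelis, 1994) *$\|S_n\|\le b\sqrt{2\log(2/\varepsilon)}$ with probability at least $1-\varepsilon$.*

*(b)* (Zhai, 2018) *In dimension $k$, the Wasserstein distance $W_2$ between $S_n$ and the centered Gaussian with the same covariance is at most $5b\sqrt k\,(1+\log n)/\sqrt n$.*

## C. Technical Lemmas and Their Proofs

In this section $g_1,g_2,\dots$ is a finite or infinite sequence in $\mathcal H$ with closed span $V$. We assume $V\ne\{0\}$, since otherwise Lemma 7 is trivial.

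**Lemma 5.** (Division) *Let $X\subset\mathbb R^N$ be a compact cube. Let $T$ be a linear map from $V$ to vector-valued analytic functions on a fixed neighborhood of $X$, with $u\mapsto Tu(x)$ continuous for each $x$ in that neighborhood. Then there are $k$ and a linear map $u\mapsto c_u\in C^2(\mathbb R^N,\mathbb R^k)$ such that $\|c_u\|_{C^2}\le C\|u\|$ and*
$$Tu(x)=\sum_{i=1}^kc_{u,i}(x)\,Tg_i(x)\qquad(u\in V,\ x\in X).$$

*Proof.* By a smooth partition of unity, it suffices to construct the coefficients on a neighborhood, independent of $u$, of each $x_0\in X$. The ring of analytic germs at $x_0$ is Noetherian. So the module generated by the germs of all $Tu$ has finitely many generators $Tu_1,\dots,Tu_q$.

For large $j$, let $D_j$ be the complex polydisc of radius $1/j$ about $x_0$. Let $B_j$ be the real Hilbert space of square-integrable holomorphic maps $D_j\to\mathbb C^q$ that are real at real points. The space
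$$\mathcal G_j=\Big\{(u,b)\in V\times B_j:\ Tu=\sum_ib_iTu_i\text{ on }D_j\cap\mathbb R^N\Big\}$$
is closed, and the images of the projections $\mathcal G_j\to V$ cover $V$. By Baire's theorem one image is nonmeager. By the open mapping theorem that projection is onto. Since $\mathcal G_j$ is a Hilbert space, the projection has a bounded linear right inverse $u\mapsto(u,b_u)$. Cauchy's estimates bound the $C^2$ norm of $b_u$ on $D_{2j}$ by $C\|u\|$.

Now choose finite linear combinations $u_i'$ of the $g$'s close to $u_i$. Then
$$Tu_i'=Tu_i+\sum_lb_{u_i'-u_i,\,l}\,Tu_l.$$
The matrix of this system is close to the identity on $D_{2j}$, so it has an analytic inverse. Near $x_0$, each $Tu_i$ is therefore a combination of finitely many $Tg_l$ with fixed analytic coefficients. Substituting into $Tu=\sum_ib_{u,i}Tu_i$ proves the lemma. □

**Lemma 6.** (Transport) *Let $X\subset\mathbb R^N$ and $A\subset\mathbb R^k$ be compact cubes. Let $\varphi_t:X\times A\to\mathbb R^J$, $0<t\le1$, be a definable family of uniformly bounded and uniformly Lipschitz maps. For almost every $a_0\in A$ there are an open ball $B\subset A$ about $a_0$ and constants $t_0,L>0$ with the following property.*

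*For each $t\le t_0$ there is an $L$-Lipschitz map $\xi:\mathbb R^N\times B\to\mathbb R^{N\times k}$, bounded by $L$, such that every $C^1$ curve $(x(s),a(s))$ in $\mathbb R^N\times B$ with*
$$\dot x=\xi(x,a)\,\dot a,\qquad x(0)\in X,\tag{5}$$
*has $x(s)\in X$ and, in each coordinate,*
$$\varphi_t(x(s),a(s))\sim_{L\ell}\varphi_t(x(0),a(0)),\qquad\ell=\int|\dot a|\,ds.$$

*Proof.* All constants below are independent of $t$.

**Step 1. Encoding in one set.** Use coordinates $(x,\eta,a)\in\mathbb R^{\nu_0}$, where $\nu_0=N+J+k$. Let $Z_1=X\times[-M,M]^J\times A$ contain all the graphs $\{\eta=\varphi_t(x,a)\}$. Let $Z_2$ be the graph of $\varphi_t$, and let $Z_{2+j}=Z_1\cap\{\eta_j=0\}$ for $j\le J$. Place the cubes $I_i=[-1,1]^{i(\nu_0+1)}$ in mutually orthogonal coordinate subspaces of an auxiliary space, and set
$$Y_t=\bigcup_iZ_i\times I_i\subset\mathbb R^\nu .$$

The local dimensions of $Z_i\times I_i$ lie in $[i(\nu_0+1),\,i(\nu_0+1)+\nu_0]$, and these ranges are disjoint. Hence $Z_i\times I_i$ is the closure of the set of points at which the local dimension of $Y_t$ lies in the $i$-th range. Every bi-Lipschitz map of $Y_t$ onto itself therefore preserves each $Z_i\times I_i$. For $i\ge2$ it also preserves
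$$Z_i\times\{0\}=(Z_i\times I_i)\cap(Z_1\times I_1).$$
For small $t$, the dimension of $Y_t$ is constant. We restrict to such $t$ and apply Lemma 2.

**Step 2. Choice of $a_0$.** Let $\pi:\mathbb R^\nu\to\mathbb R^k$ be the projection onto $a$. Define
$$\kappa(y)=\min_{|e|=1}|\Pi_y\pi^{\top}e|,\qquad E_{\epsilon,t}=\pi\{y\in Y_t:\kappa(y)\le\epsilon\}.$$
By definable choice, there is a definable family of sets $S_{\epsilon,t}\subseteq\{\kappa\le\epsilon\}$ that $\pi$ maps bijectively onto $E_{\epsilon,t}$. They have dimension at most $k$, so their $k$-dimensional measure is at most $C$ by Lemma 1.

Up to a set of smaller dimension, $S_{\epsilon,t}$ is a finite union of $k$-dimensional $C^1$ manifolds, each contained in one $Y_t^j\setminus Y_t^{j-1}$. On their tangent spaces, all singular values of $\pi$ are at most $1$ and the smallest is at most $\epsilon$. The area formula gives $\mathrm{vol}(E_{\epsilon,t})\le C\epsilon$. Applying Lemma 1 to the boundary of $E_{\epsilon,t}$, we get
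$$\mathrm{vol}\{a:\mathrm{dist}(a,E_{\epsilon,t})\le\epsilon\}\le C\epsilon.$$

For fixed $a$ and $\epsilon$, o-minimality implies that the condition in braces either holds for all small $t$ or fails for all small $t$. By Fatou's lemma, the first case occurs on a set of volume at most $C\epsilon$. So for almost every $a_0$ there are $\epsilon\in(0,1)$ and $t_0>0$ such that
$$\kappa(y)>\epsilon\quad\text{whenever }t\le t_0,\ y\in Y_t,\ |\pi y-a_0|\le\epsilon.\tag{6}$$
Take $B\subset A$ centered at $a_0$, of radius at most $\epsilon/2$. Constants may now depend on $\epsilon$.

**Step 3. A Lipschitz lift.** Call a matrix field tangent if its columns are tangent on $Y_t$. Suppose that $y'\in Y_t^j$ satisfies $|\pi y'-a_0|\le\epsilon$ and $\mathrm{dist}(y',Y_t^{j-1})\ge r>0$. By (6), $\pi$ has a right inverse $M'$ of norm at most $1/\epsilon$ with values in the tangent space at $y'$. Apply Lemma 3(a) to the columns of $(1-|\cdot-y'|/r)_+M'$. This gives a tangent field that equals $M'$ at $y'$ and is $(C_1/r)$-Lipschitz, where $C_1\ge1$.

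Put $\rho_{-1}=\epsilon/2$ and $\rho_j=\rho_{j-1}/(8C_1)$. Given $y\in Y_t\cap\pi^{-1}B$, take the least $j$ with $\mathrm{dist}(y,Y_t^j)\le\rho_j$, and a nearest point $y'\in Y_t^j$. The construction above applies with $r=\rho_{j-1}/2$. It yields a tangent field $v^y$ with
$$|\pi v^y(y)-I|\le2C_1\rho_j/\rho_{j-1}=1/4.$$
Its Lipschitz constant is at most $L_1=2C_1/\rho_\nu$. On the ball of radius $1/(4L_1)$ about $y$, the field $v^y(\pi v^y)^{-1}$ is therefore defined, tangent, uniformly bounded and uniformly Lipschitz.

Choose a $1/(8L_1)$-net of $Y_t\cap\pi^{-1}B$ of uniformly bounded cardinality. For $y$ in the net put $\chi_y=(2-8L_1|\cdot-y|)_+$, and define
$$\Xi=\frac{\sum_y\chi_y\,v^y(\pi v^y)^{-1}}{\max\{1,\sum_y\chi_y\}}.$$
This field is tangent, uniformly bounded and uniformly Lipschitz on $\mathbb R^\nu$. It satisfies $\pi\Xi=I$ on $Y_t\cap\pi^{-1}B$.

**Step 4. Final result.** By Lemma 3(b) and Step 1, for every continuous $e(s)\in\mathbb R^k$ the flow of $\Xi e(s)$ preserves $Z_i\times\{0\}$ for all $i\ge2$. In particular, the $\eta_j$-row of $\Xi$ vanishes on $Z_{2+j}\times\{0\}$. Being Lipschitz, this row has norm at most $C|\eta_j|$ on $Z_1\times\{0\}$.

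For $x\in X$, let $\xi(x,a)$ consist of the $x$-rows of $\Xi(x,\varphi_t(x,a),a,0)$. Extend it to $x\in\mathbb R^N$ by composing with the nearest-point projection onto $X$.

Given a curve satisfying (5), solve $\dot y=\Xi(y)\dot a(s)$ from the point of the graph above $(x(0),a(0))$. The solution stays in the graph. Its $a$-component is $a(s)$, because $\pi\Xi=I$ over $B$. Its $x$-component solves (5), so it equals $x(s)$ by uniqueness. Finally, $|\dot\eta_j|\le C|\dot a||\eta_j|$, and Grönwall's inequality in both time directions completes the proof. □

**Lemma 7.** (Generic stability) *Let $F\in\mathcal H$. Let $\alpha_i$ be independent random variables with densities, such that $G=\sum_i\alpha_ig_i$ converges in $\mathcal H$ almost surely. Let $\theta(t)\equiv1$ or $\theta(t)=t$. Almost surely there are $r,t_0,L>0$ with the following property.*

*Let $0<t\le t_0$, and let $u,u'\in V$ be within distance $r$ of $G$. Put*
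$$\delta=L\|u'-u\|,\qquad F_s=F+\theta(t)\big(u+s(u'-u)\big)\quad(0\le s\le1).$$
*Then there are $\delta$-matchings $h_s$ from $F_0$ to $F_s$, with $h_0=\mathrm{id}$, such that each curve $s\mapsto h_s(w)$ is $C^1$ with speed at most $\delta$.*

*Proof.* Fix $m\ge1$. We first prove the statement restricted to those $F_0$ that have at most $m$ stationary values. The set of $G$ for which this restricted statement holds is open in $V$, and hence measurable.

**Step 1. Reduction to finitely many coefficients.** Let $X=K^{m+1}$, with points $x=(w_0,\dots,w_m)$. For $U\in\mathcal H$ put
$$TU(x)=\big(U(w_i),\nabla U(w_i),\nabla^2U(w_i)\big)_{i=0}^m.$$
Let $\Phi(x,TU(x))$ be the following finite list of numbers:

- the differences $U(w_0)-U(w_i)$, for $1\le i\le m$;
- the coordinates of $\nabla U(w_0)$ and the ordered eigenvalues of $\nabla^2U(w_0)$;
- polynomials in $w_0$ whose signs decide membership in $\Omega$ and in $\partial K$;
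- for $0\le i\le m$, polynomials in $(w_i,\nabla U(w_i))$ whose signs decide whether $w_i\in\mathrm{Stat}(U)$.

The map $\Phi$ is semialgebraic and Lipschitz on bounded sets.

Take $k$ and $c$ from Lemma 5. Condition on $G'=\sum_{i>k}\alpha_ig_i$, and define
$$\varphi_t(x,a)=\Phi\Big(x,\ TF(x)+\theta(t)\Big[TG'(x)+\sum_{i\le k}a_iTg_i(x)\Big]\Big).$$
Lemma 6 applies on each cube $A=[-M,M]^k$, $M\in\mathbb N$. The vector $a_0=(\alpha_1,\dots,\alpha_k)$ has a density and is independent of $G'$. So almost surely we obtain $B$, $t_0$ and $\xi$ at $a_0$.

For $u\in V$, set $a_u(x)=a_0+c_{u-G}(x)$. Lemma 5 gives the exact identity
$$\Phi\big(x,\,T(F+\theta(t)u)(x)\big)=\varphi_t\big(x,a_u(x)\big)\qquad(x\in X).\tag{7}$$

**Step 2. The flow.** Write $a_s=a_{u+s(u'-u)}$ and $\xi_s(x)=\xi(x,a_s(x))$. If $r$ is small, then $a_s(x)\in B$ and $|Da_s(x)\,\xi_s(x)|\le1/2$ for all $x\in\mathbb R^N$. Define
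$$W_s(x)=\xi_s(x)\big(I-Da_s(x)\,\xi_s(x)\big)^{-1}c_{u'-u}(x).$$
Its supremum and its Lipschitz constant are at most $C\|u'-u\|$. Let $H_s$ be its flow. Along a trajectory $x(s)$, the function $a(s)=a_s(x(s))$ satisfies
$$\dot a=c_{u'-u}+Da_s\,W_s=(I-Da_s\,\xi_s)^{-1}c_{u'-u}.$$
Thus $\dot x=\xi(x,a)\dot a$, and $|\dot a|\le C\|u'-u\|$.

Choose $L$ large, and then $r$ so small that $\delta\le1/4$. By Lemma 6 and (7), $H_s(X)\subseteq X$ and
$$\Phi\big(H_s(x),TF_s(H_s(x))\big)\sim_\delta\Phi\big(x,TF_0(x)\big)\qquad(x\in X)\tag{8}$$
in each coordinate. By Grönwall's inequality, $H_s-\mathrm{id}$ is bounded by $\delta$ and is $\delta$-Lipschitz.

**Step 3. Returning to one copy of $K$.** Choose $p_1,\dots,p_m\in\mathrm{Stat}(F_0)$ representing all stationary values, with repetitions allowed. Write
$$H_s(w,p_1,\dots,p_m)=\big(h_s(w),p_{1,s}(w),\dots,p_{m,s}(w)\big).$$
The map $h_s$ satisfies condition 1 of Definition 2 on all of $\mathbb R^d$, so it is a homeomorphism of $\mathbb R^d$. It maps $K$ into $K$ and, by (8), $\partial K$ into $\partial K$. Thus the compact set $h_s(K)$ meets the interior of $K$, while its boundary does not. By connectedness, $h_s(K)=K$. Conditions 2, 4 and 5 now follow from (8).

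Also by (8), $p_{i,s}(w)\in\mathrm{Stat}(F_s)$ for every $w\in K$. The continuous function $w\mapsto F_s(p_{i,s}(w))$ takes finitely many values on the connected set $K$, so it is a constant $v_{i,s}$. Hence
$$F_s(h_s(w))-v_{i,s}\sim_\delta F_0(w)-F_0(p_i)\qquad(w\in K).$$
Given $p\in\mathrm{Stat}(F_0)$, choose $i$ with $F_0(p)=F_0(p_i)$. Taking $w=p$ shows that $v_{i,s}=F_s(h_s(p))$, which gives condition 3. This proves the restricted statement.

**Step 4. Removing the restriction.** Almost surely, the restricted statement holds for every $m$. Fix such a $G$. By uniform finiteness, some $m$ bounds the number of stationary values of $F+\theta(t)G$ for all $t\in(0,1]$. Take $r,t_0,L$ for this $m$. For $u$ within $r$ of $G$, the matching from $F+\theta(t)G$ to $F+\theta(t)u$ shows, by conditions 2 and 3, that the latter also has at most $m$ stationary values. The restricted statement therefore covers every pair $u,u'$. □

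## D. Proofs of Main Theorems

Let $V\subseteq\mathcal H$ be the closed span of the functions $f(\cdot,z)-f(\cdot,z')$ with $z,z'\in\mathcal Z$. The difference of the risks of any two distributions on $\mathcal Z$ lies in $V$. Its norm is at most $C$ times their total variation distance.

### D.1. Proof of Theorem 1

Let $\mathcal R$ consist of those $P$ for which there are $r,L>0$ with the following property. For all $u,u'\in V$ of norm at most $r$, the segment from $Q+u$ to $Q+u'$ admits matchings $h_s$ as in Lemma 7, with $\delta=L\|u'-u\|$. This set is open.

Consider a random reweighting of $P_0$. Its risk is $Q_0+\sum_i\alpha_ig_i$, where $Q_0$ is the risk of $P_0$ and
$$g_i=\int\psi_i(z)f(\cdot,z)\,dP_0(z)\in V.$$
Suppose $u\in V$ is orthogonal to every $g_i$. Then $z\mapsto\langle u,f(\cdot,z)\rangle$ is constant $P_0$-almost everywhere. By continuity it is constant on $\mathcal Z$, so $u=0$. The $g_i$ therefore have dense span in $V$. Lemma 7 with $\theta\equiv1$ shows that the reweighting lies in $\mathcal R$ almost surely.

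Every distribution on $\mathcal Z$ is close to one of full support, and reweightings can be arbitrarily small. So $\mathcal R$ is dense, which proves (a).

For (b), Lemma 4(a) gives $\|Q_n-Q\|\le C\sqrt{\log(2/\varepsilon)/n}$ with probability at least $1-\varepsilon$. Apply the definition of $\mathcal R$ with $u=0$ and $u'=Q_n-Q$. Enlarge the constant in $\delta$ so that $\delta\le1/4$ forces $\|u'\|\le r$. □

### D.2. Proof of Corollary 1

Finiteness of $m$ was shown in Sec. B.1. For small $u\in V$, take the matchings $h_s$ from $Q$ to $F_s=Q+su$. For $p\in\mathrm{Stat}(Q)$, the point $p_s=h_s(p)$ is stationary for $F_s$. So (2) gives
$$\frac d{ds}F_s(p_s)=u(p_s),\qquad\frac d{ds}Q(p_s)=-s\langle\nabla u(p_s),\dot p_s\rangle.\tag{9}$$

If $p,p'$ are stationary and $Q(p)=Q(p')$, condition 3 gives $F_s(p_s)=F_s(p_s')$ for all $s$. Differentiating and letting $s\downarrow0$ yields $u(p)=u(p')$. Taking for $u$ a small multiple of $f(\cdot,z)-Q$ shows that $f(p,z)=f(p',z)$.

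Now take $u=Q_n-Q$, so that $\widetilde w=p_1$. Since $|\dot p_s|\le L\|u\|$ and $|\nabla u|\le C\|u\|$, (9) gives
$$|Q(\widetilde w)-Q(p)|+|u(\widetilde w)-u(p)|\le C\|u\|^2 .$$
With probability at least $1-\varepsilon/2$, this is at most $C\log(4/\varepsilon)/n$. By the preceding paragraph, $u(p)$ is one of $m$ fixed centered averages of variables in $[0,1]$. Hoeffding's inequality and a union bound, with failure probability $\varepsilon/2$, finish the proof. By condition 3, partners of global minimizers are global minimizers, so only one such average is needed for them. □

### D.3. Proof of Corollary 2

The map $h$ is a bi-Lipschitz homeomorphism of $\Omega$ that carries one stationary set onto the other. By condition 3 it preserves the sign of the risk difference from $p$. This gives the statements on extrema and sublevel sets. Condition 5 gives the statement on Hessians. Finally, $h$ changes distances from $p$, volumes and risk differences by bounded factors. Such factors do not affect the exponent defining the local learning coefficient. □

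### D.4. Proof of Corollary 3

(a) By condition 1, the increments of $\bar w_t$ and $w_t$ differ by at most $\frac\delta{1-\delta}|w_{t+1}-w_t|$. By condition 4,
$$|\nabla Q_n(w_t)-\nabla Q(\bar w_t)|\le(e^\delta-1)|\nabla Q(\bar w_t)|.$$
The relative error is thus at most $\frac{\delta e^\delta}{1-\delta}+e^\delta-1$, which is at most $3\delta$ for $\delta\le1/4$.

(b) We use the Łojasiewicz length argument, as in Absil et al. (2005). Let $p$ be the population limit and put $E=Q-Q(p)$. Choose $r<\tau/4$ so that $B(p,4r)\subset K$, and so that $E\ge0$ and $|\nabla Q|\ge c_0E^{1-\gamma}$ on this ball, for some $c_0>0$ and $\gamma\in(0,1)$.

Suppose $\delta\le\min\{1/12,r\}$ and $\bar w_t\in B(p,r)$. Then $w_{t+1}$ and $\bar w_{t+1}$ lie in $B(p,4r)$. By (a) and the descent lemma,
$$E(\bar w_t)-E(\bar w_{t+1})\ge\frac\eta2\big(|\nabla Q(\bar w_t)|^2-|e_t|^2\big)\ge\frac38|\nabla Q(\bar w_t)|\,|\bar w_{t+1}-\bar w_t|.$$
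Concavity of $x\mapsto x^\gamma$ then gives
$$|\bar w_{t+1}-\bar w_t|\le C\big(E(\bar w_t)^\gamma-E(\bar w_{t+1})^\gamma\big).\tag{10}$$
If $E(\bar w_t)=0$, both sides vanish.

Choose $T$ so that all population iterates from time $T$ on satisfy $|w-p|+CE(w)^\gamma<r/2$. Suppose that $\|Q_n-Q\|$ is below a sufficiently small constant, which has probability at least $1-2e^{-cn}$. By continuity, the two trajectories are within $\tau$ up to time $T$, and $|\bar w_T-p|+CE(\bar w_T)^\gamma<r$. Induction with (10) keeps $\bar w_t$ in $B(p,r)$ for all $t\ge T$ and shows that it converges. Its limit $\bar p$ has zero gradient, so $E(\bar p)=0$ and $\bar p$ is a local minimum. Then $w_t\to h(\bar p)$, which is a local minimum of $Q_n$ by Corollary 2. □

### D.5. Proof of Proposition 1

In (1), take one convolutional layer, $1\times1$ images, one channel, trivial pooling and two classes, with $\Omega=K$. With kernel $\omega$, output weights $u_1,u_2$ and $b=u_1-u_2$, the loss is $\big(\sigma(b\,\sigma(\omega D))-y_1\big)^2$. Let $D$ and $y_1$ be independent fair bits, and let $\mathcal Z$ be the four-point support. Then $\nabla Q$ vanishes on the plane $b=0$.

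Let $n_j$ count the samples with $D=j$, and let $\bar y_j$ be their mean label. Up to a constant,
$$Q_n=\sum_{j=0}^1\frac{n_j}n\big(\sigma(b\,\sigma(\omega j))-\bar y_j\big)^2.$$
With probability tending to one, $n_0,n_1>0$ and $\bar y_1\ne1/2$. Call this event $\mathcal E$, and suppose it holds.

On the plane $b=0$, the derivative $\partial_bQ_n$ is a nonconstant affine function of $\sigma(\omega)$. It vanishes for at most one $\omega$. Off this plane, the map $(\omega,b)\mapsto(b/2,\,b\,\sigma(\omega))$ is injective with invertible Jacobian. The gradient then vanishes only where both residuals vanish, which happens for at most one $(\omega,b)$. So the zeros of $\nabla Q_n$ lie in two lines. Conditions 1 and 4 would give a bi-Lipschitz embedding of a planar region into these lines, which is impossible.

Suppose the constant in Theorem 1(b) were uniform. Fix a large $n$, take $\varepsilon=1/2$, and let $P_j\in\mathcal R$ tend to $P$. For large $j$, some sample in $\mathcal E$ admits a $1/4$-matching from the risk of $P_j$. There are finitely many samples, so one of them does so for infinitely many $j$. By the Arzelà–Ascoli theorem, a limit of these matchings satisfies conditions 1 and 4 for $Q$. This is the same contradiction. □

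### D.6. Proof of Theorem 2

Replace $\mathcal Z$ by the support of $P$. As in Sec. D.1, the kernel of the covariance operator of $f(\cdot,z)$ is $V^\perp$. The Karhunen–Loève expansion therefore gives $G=\sum_i\alpha_ig_i$, with independent standard normal $\alpha_i$ and with the $g_i$ having dense span in $V$.

Apply Lemma 7 with $F=Q$ and $\theta(t)=t$. For a large deterministic $\Lambda$, its conclusion holds with $r=t_0=1/\Lambda$ and $L=\Lambda$ on an event of probability at least $1-\varepsilon/2$.

Put $G_n=\sqrt n\,(Q_n-Q)\in V$. Truncate the Chebyshev expansions to degree less than $q=\lceil\log n/\log\rho\rceil$ in each variable. This changes $G_n$ and $G$ by at most $C\rho^{-q}\le C/n$ in root mean square. Lemma 4(b), applied in dimension $q^d$, gives
$$W_2(G_n,G)\le C(\log n)^{1+d/2}n^{-1/2}.$$
By Markov's inequality, there is a coupling under which $\|G_n-G\|$ obeys the same bound, with $C$ depending on $\varepsilon$, with probability at least $1-\varepsilon/2$.

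Take $t=n^{-1/2}$ and $n$ large. Since $Q_n=Q+tG_n$, the choice $u=G$, $u'=G_n$ in Lemma 7 proves (a). Replacing $j$ samples moves $G_n$ within $V$ by at most $Cj/\sqrt n$. After enlarging $C$, the new point is still within $r$ of $G$ for all $j\le\sqrt n/(4C)$. Lemma 7, applied to $G_n$ and this point, proves (b). □

## E. Proof of Auxiliary Lemmas

### E.1. Proof of Lemma 3

We drop the index $t$.

(a) It suffices to show that $y\mapsto\Pi_yv(y)$ is $CL$-Lipschitz on $Y^j$. We can then extend this map by Kirszbraun's theorem and repeat the argument for $j+1,\dots,\nu$.

Fix $y_0\in Y^j\setminus Y^{j-1}$ and use the notation of Lemma 2. Since $v$ is tangent at $y_1,\dots,y_m$,
$$v(y_0)=\sum_{\ell=0}^{m-1}M_\ell\big(v(y_\ell)-v(y_{\ell+1})\big)+M_mv(y_m).\tag{11}$$
Each index $i$ strictly between $j_{\ell+1}$ and $j_\ell$ has $r_{i-1}<8r_i$. Hence $|y_\ell-y_{\ell+1}|\le2\cdot8^\nu r_{j_\ell-1}$. Also $r_{j_m-1}=\infty$, so the last term of (11) is annihilated in (3) and (4).

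If $Y^{j-1}\ne\emptyset$, inserting (3) into (11) gives
$$|(I-\Pi_{y_0})v(y_0)|\le CL\,\mathrm{dist}(y_0,Y^{j-1}).\tag{12}$$
If $y'\in Y^j$ and $|y'-y_0|\le r_{j-1}/4$, inserting (4) into (11) gives
$$|(\Pi_{y_0}-\Pi_{y'})v(y_0)|\le CL|y_0-y'|,$$
and the Lipschitz bound for this pair follows. If instead $|y'-y_0|>r_{j-1}/4$, both points lie within $5|y'-y_0|$ of $Y^{j-1}$. The bound then follows from (12) at both points. For two points of $Y^{j-1}$ it is immediate.

(b) Suppose inductively that $Y^{j-1}$ is invariant in both time directions. By Peano's theorem in a chart and uniqueness in $\mathbb R^\nu$, a trajectory through a point of $Y^j\setminus Y^{j-1}$ stays in that manifold for nearby times. It cannot reach $Y^{j-1}$, and $Y^j$ is closed. So the set of times it spends in the manifold is open and closed, and $Y^j$ is invariant. □
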